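\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{T_{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}
\date{}

\begin{document}

\begin{flushleft}
{\Large Uniform-in-time spike train stability and point neuron reduction for noisy leaky integrate-and-fire neurons with passive dendrites and instantaneous reset}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Neurons with dendrites are often replaced by point neurons that match their subthreshold response to synaptic inputs and electric fields. This does not obviously preserve the spike train, because an arbitrarily small voltage error can add or remove a spike, and every spike affects all later ones. Here we prove that such errors do not accumulate. We consider a leaky integrate-and-fire soma with instantaneous reset (no voltage clamp), attached to an arbitrary finite passive tree and driven by Ornstein-Uhlenbeck currents and a bounded field. Every spike train generated with voltage error $\eps$ stays within mean Victor-Purpura distance $C(1+\eps T)$ of the true one on $[0,T]$. The constant does not depend on $T$ or $\eps$, the error may be chosen adversarially, and a static field shows that the order $\eps T$ is sharp. It follows that spike times forget the initial state exponentially fast, at any positive noise level and any mean input. It also follows that an explicit point neuron with $O(\log^2(1/\eps))$ linear variables reproduces, in the long run and at any fixed precision, all but a fraction $\eps$ of the spikes. Spike-by-spike reproduction extends, with high probability and up to a finite-size term, to weakly coupled recurrent networks with delays, independent noise and many inputs per cell.

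\section*{Author Summary}
Simplified neuron models are usually validated by comparing their spikes with those of a detailed model in simulations. We show that, for noisy leaky integrate-and-fire neurons with passive dendrites and instantaneous reset, agreement of the voltage responses guarantees agreement of the spike trains over arbitrarily long times. A passive dendrite preserves the order of spike times, and noise turns this order into stability. The fraction of wrong spikes is then at most proportional to the voltage error.

\section*{Introduction}
Weak electric fields change the timing of spikes \cite{Radman} and can entrain cortical networks \cite{Frohlich}. They act through the spatial extent of the neuron, which also shapes the integration of synaptic inputs. Since spatial models are costly in large networks, much work has gone into point neurons and few-compartment neurons that imitate them \cite{Jolivet,Wybo,Rossert,Aspart,Ladenbauer}.

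Aspart, Ladenbauer and Obermayer \cite{Aspart} derived a point neuron whose subthreshold voltage equals the somatic voltage of a ball-and-stick neuron in a field. The reset was only approximated, and the spike trains were compared numerically. Agreement was good at low rates and deteriorated for mean-driven input, which they attributed to the two neurons drifting out of phase. This leaves open the question on which all such reductions rest: does a small voltage error give a small spike train error over long times? Without noise it need not, because oscillators with slightly different periods drift apart. With noise, the voltage repeatedly grazes the threshold, so that spikes are gained and lost, and the dendrite stores each mismatch. The closest rigorous error bounds that we know concern point neurons on finite time intervals \cite{Dou}.

In this contribution we answer the question for leaky integrate-and-fire (LIF) neurons with instantaneous reset on all finite passive trees, driven by Ornstein-Uhlenbeck currents. We prove that the spike train error per unit time is at most linear in the voltage error, and that this order is sharp. We then deduce the reliability of spike times, construct a point neuron with a guaranteed coincidence factor, and extend the guarantee to weakly coupled networks.

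\section*{Results}
We first describe the model and define what it means to simulate it with a given voltage error. We then state the stability theorem and its consequences. All proofs are in Methods.

\subsection*{Models}
The \emph{tree neuron} consists of a lumped soma at $x=0$, with capacitance $C_{\rm s}>0$ and conductance $G_{\rm s}>0$, and a tree of finitely many finite cable segments. The cable parameters $c_{\rm m},g_{\rm m},g_{\rm i}$ may vary measurably with position between positive bounds. Put
\[
\langle v,w\rangle=C_{\rm s}v(0)w(0)+\int c_{\rm m}vw\,dx,\qquad
\mathfrak a(v,w)=G_{\rm s}v(0)w(0)+\int (g_{\rm i}v'w'+g_{\rm m}vw)\,dx .
\]
Between spikes the membrane voltage obeys the cable equation with sealed ends and current conservation at branch points. In weak form,
\begin{equation}\label{eq:cable}
\langle\partial_tV,w\rangle+\mathfrak a(V,w)=\sum_xI_x(t)w(x)+E(t)\int g_{\rm i}\,\xi'w'\,dx
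\end{equation}
for all continuous $w$ with square-integrable derivative. The Lipschitz function $\xi$ is the spatial coordinate along the field, and the field strength $E(t)$ is deterministic, measurable and bounded. The sum runs over finitely many input sites. The $I_x$ are independent stationary Ornstein-Uhlenbeck currents with arbitrary means, correlation times $\tau_x>0$ and standard deviations $\sigma_x\ge0$. \emph{At least one $\sigma_x$ is positive}; that site may lie anywhere.

We measure voltage in units of the distance from reset to threshold. A spike occurs as soon as $V(0,t)\ge\theta$ and at least $\Tr\ge0$ has elapsed since the previous spike. It lowers $V(0,t)$ by $1$ and leaves the dendritic voltage unchanged. The voltage is not clamped during the refractory period. For a single uniform cable and $\Tr=0$, this is the LIF ball-and-stick model of \cite{Aspart} with zero refractory period. The neuron starts at time $0$ from a deterministic square-integrable state.

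Up to an exponentially decaying transient, the somatic voltage has the spike response form \cite{Gerstner}
\begin{equation}\label{eq:srm}
U(t)-\sum_{s_j\le t}k(t-s_j),\qquad U=\sum_xG_x*I_x+G_E*E .
\end{equation}
Here $s_j$ are the spike times, and $G_x$, $G_E$ and $-k$ are the somatic responses to a current pulse, a field pulse and a reset. Let $\lambda>0$ be the slowest decay rate of Eq.~\ref{eq:cable}. We fix $\gamma>0$ with $2\gamma\le\lambda$ and $2\gamma\le1/\tau_x$ for all $x$.

\subsection*{Voltage error and spike train distance}
A spike train starting at time $a$ is a sequence $a\le s_1\le s_2\le\dots\le\infty$ that tends to infinity and satisfies $s_n\ge s_{n-1}+\Tr$, where $s_0:=a-\Tr$. We identify it with its counting function $N(t)=\#\{n\ge1:s_n<t\}$. For a function $u$ put $v_n(t)=u(t)-\sum_{1\le j<n}k(t-s_j)$. The train \emph{follows $u$ within} a tolerance $\beta(t)\ge0$ if, for all $n\ge1$,
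\begin{equation}\label{eq:follow}
v_n(s_n)\ge\theta-\beta(s_n)\ \text{ if }s_n<\infty,\qquad
v_n(t)<\theta+\beta(t)\ \text{ for }s_{n-1}+\Tr\le t<s_n .
\end{equation}
This holds for any model that uses the same firing rule and computes the voltage, given its own past spikes, with error at most $\beta$.

Gaussian inputs are unbounded, so we allow larger errors when the input is large. Let $\rho_m\ge1$ be the stationary input envelope defined in Eq.~\ref{eq:rho}; it has Gaussian tails. A train starting at $0$ is \emph{$(\eps_m)$-accurate} if it follows $U$ within $\eps_m\rho_m$ on each block $[m,m+1)$. The train of the tree neuron itself is $(Be^{-\gamma m})$-accurate, with $B$ depending on its initial state.

For an integer $T\ge1$, the Victor-Purpura distance $\cD_T(N,N')$ \cite{Victor} is the least cost of a partial matching between the spikes in $[0,T)$. An unmatched spike costs $1$, and a matched pair costs its time difference. We also use the local discrepancy
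\[
\delta_m(N,N')=\min_{q\in\mathbb Z}\int_m^{m+2}|N(t)-N'(t)-q|\,dt .
\]
Below, $C$ and $c$ denote positive constants. They may depend on the neuron, the parameters of its input currents, $\gamma$, a bound for the field, and $B$. They never depend on time or on the size of the error.

\subsection*{Errors do not accumulate}
\begin{theorem}\label{th:main}
Consider any tree neuron, and let $B\ge\eps_0\ge\eps_1\ge\dots\ge0$. There are random variables $\delta_m^*\le C\rho_{m+1}$ and $\cD_T^*$, determined by the input noise, such that almost surely \emph{all} pairs of $(\eps_m)$-accurate trains satisfy $\delta_m\le\delta_m^*$ and $\cD_T\le\cD_T^*$, and
\begin{equation}\label{eq:main}
\Ex\,\delta_m^*\le C\min_{0\le j\le m}\big(\eps_j+e^{-c(m-j)}\big),\qquad
\Ex\,\cD_T^*\le C\Big(1+\sum_{m<T}\eps_m\Big).
\end{equation}
The same holds if a bounded continuous deterministic function is added to $U$, with constants that depend on it only through its bound.
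\end{theorem}

The voltage error may depend on the whole input, including its future. The field need not be weak, and the input may be mean-driven.

The theorem also controls the coincidence factor $\Gamma$ used in \cite{Aspart}. Compare the tree neuron with an $(\eps+Be^{-\gamma m})$-accurate model, $\eps\le1$, at precision $\Delta$, and compute $\Gamma$ from trial-averaged counts. If the rate $r$ of the model satisfies $4r\Delta\le1$, which keeps the normalization of $\Gamma$ away from zero, then for $T\ge C$
\begin{equation}\label{eq:gamma}
1-\Gamma\le C(1+1/\Delta)(\eps+1/T).
\end{equation}
Moreover, the sums $\sum_{s_j<T}e^{\mathrm i\varphi s_j}$ of two trains differ by at most $\max(1,|\varphi|)\,\cD_T$. Hence the spike rate, and its complex modulation amplitude at any fixed field frequency $\varphi$, are reproduced with error $O(\eps+1/T)$.

\subsection*{Reliability of spike times and the effect of a static field}
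\begin{theorem}\label{th:rel}
Let two copies of a tree neuron receive the same input from different initial states, and let $(t_n)$ and $(t_n')$ be their spike times. Almost surely both trains are infinite, and there is an integer $q$ such that $|t_{n+q}-t_n'|\le e^{-ct_n'}$ for all large $n$.
\end{theorem}

The next result shows that the linear dependence in Theorem~\ref{th:main} cannot be improved.

\begin{theorem}\label{th:sharp}
Let $N$ and $N'$ be the trains of a tree neuron without and with an additional static field $E_0$, $|E_0|\le1$, for the same input noise. Let $\eps=|E_0\int_0^\infty G_E\,dt|$ be the resulting somatic polarization. Then for all $T$
\[
c\,\eps T-C\le|\Ex N'(T)-\Ex N(T)|\le\Ex\,\cD_T(N,N')\le C(1+\eps T).
\]
\end{theorem}

\subsection*{An extended point neuron with guaranteed spike reproduction}
Consider a point neuron with voltage $V_{\rm eP}=\sum_iv_i$, where
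\begin{equation}\label{eq:eP}
\dot v_i=-\tilde\lambda_iv_i+\sum_xw_{ix}I_x(t)+w_{iE}E(t),\qquad v_i(0)=0 .
\end{equation}
It uses the firing rule of the tree neuron, and each spike replaces $v_i$ by $v_i-w_i$. The weights $w_i$ represent the charge that remains in the dendrite after a spike.

\begin{theorem}\label{th:eP}
For every tree neuron and every $n\ge1$ there is a point neuron (Eq.~\ref{eq:eP}) with $n^2+1$ variables whose train is $\big(C2^{-n/4}+Ce^{-\gamma m}\big)$-accurate. Its distance from the train of the tree neuron therefore satisfies
\[
\Ex\,\cD_T\le C\big(1+2^{-n/4}T\big)\quad\text{for all }T,
\]
with $C$ independent of $n$. The weights are explicit in terms of the cable eigenmodes and do not depend on the input statistics or the field waveform. The rates $\tilde\lambda_i$ depend only on $n$ and $\lambda$.
\end{theorem}

By Eq.~\ref{eq:gamma}, and under its rate condition, $O(\log^2(1/\eps))$ variables give $\Gamma\ge1-\eps$ for all sufficiently long recordings.

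\subsection*{Extension for recurrent networks}
Take $M$ tree neurons from a fixed finite set of cell types (morphology and input parameters). They receive independent noise and uniformly bounded fields. Recurrent synapses add
\[
S_i(t)=\sum_jJ_{ij}(\alpha_{ij}*N_j)(t),\qquad(\alpha*N)(t):=\sum_n\alpha(t-s_n),
\]
to the somatic voltage of neuron $i$. The postsynaptic potentials $\alpha_{ij}$ are Lipschitz, vanish up to a delay $t_{\rm d}>0$, and satisfy $|\alpha_{ij}|+|\alpha_{ij}'|\le e^{-\gamma t}$. The weights may have either sign, and for all $i$
\[
\sum_j|J_{ij}|\le J,\qquad\sum_jJ_{ij}^2\le1/K .
\]
Thus $K$ plays the role of the number of inputs per cell.

We call a family of trains an \emph{$\eps$-simulation} if train $i$ follows $U_i+\tilde S_i$ within
\[
(\eps+Be^{-\gamma m})\Big(\rho^i_m+\sup_{s\le t}|\tilde S_i(s)|\Big),\qquad t\in[m,m+1).
\]
Here $\tilde S_i$ is computed from the family itself, using kernels $\tilde\alpha_{ij}$ that vanish up to $t_{\rm d}$ and satisfy $|\tilde\alpha_{ij}-\alpha_{ij}|\le\eps e^{-\gamma t}$. The true network, with uniformly bounded initial states, is a $0$-simulation for suitable $B$. For exponential synaptic currents with decay rate at least $2\gamma$, the network of point neurons from Theorem~\ref{th:eP} is a $C2^{-n/4}$-simulation.

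\begin{theorem}\label{th:net}
There are $J_*,c,C>0$, independent of $M$, $K$, $T$ and the connectivity, with the following property. Put $\zeta=\sqrt{\log(2MT)/K}$, and suppose that $J\le J_*$ and $\eps+\zeta\le c$. On an event of probability at least $1-1/(MT)$, any two $\eps$-simulations satisfy $\cD_T(N_i,N_i')\le\cD^*_{T,i}$ for every $i$, where
\[
\Ex\,\cD^*_{T,i}\le C\big(1+(\eps+\zeta)T\big).
\]
\end{theorem}

For $M$ polynomial in $K$, the error per unit time is therefore small over times exponentially long in $K$.

\section*{Discussion}
We have shown that, for noisy LIF neurons with passive dendrites and instantaneous reset, control of the voltage response gives control of the spike train for all time. The proof combines two estimates. First, a small transient voltage difference can produce at most one extra spike, and after averaging over the noise it does so with probability at most proportional to its size. Second, any timing difference that survives is converted into an extra spike at a rate at least proportional to its size. Since extra spikes are rare, timing differences must die out.

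\subsection*{Reduction to point neurons}
Representing dendrites by temporal kernels is a standard idea \cite{Gerstner,Jolivet,Wybo,Rossert}. Field effects were included in \cite{Aspart}, and in a two-compartment model in \cite{Ladenbauer}. These studies assess spike reproduction by simulation. The approximation of the kernels in Theorem~\ref{th:eP} uses classical Blaschke products with geometrically spaced poles, in the manner of Newman \cite{Newman}; similar term counts for exponential sums are well known \cite{Beylkin}. The new step is the passage from kernels to spike trains.

Dou et al.\ \cite{Dou} bound the errors of the Euler-Maruyama scheme for networks of LIF point neurons. Their bounds for noisy neurons hold on finite horizons, under assumptions on rates and threshold densities, and treat unequal spike counts as a separate event. Theorem~\ref{th:main} needs no density assumptions and includes the recovery after a spike is gained or lost. Inglis and Talay \cite{Inglis} proved a finite-horizon mean-field limit for a model in which a cable filters the input but is unaffected by the reset. They need no smallness of the coupling. Theorem~\ref{th:net} needs weak coupling, but it compares individual spikes over long times, with soma and dendrite coupled in both directions.

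\subsection*{Reliability and order preservation}
Reliable spike timing under frozen noise was observed by Mainen and Sejnowski \cite{Mainen}. It has been explained for one-dimensional spiking models \cite{BretteGuigon} and for oscillators with weak noise \cite{Teramae}. For one-dimensional models, order properties of spike times yield a unique firing rate \cite{Brette,Jager} and interlacing of spike trains \cite{Dou}. Lemma~\ref{lem:comp} is the counterpart for trees. Enclosing all trajectories between two extreme ones is an idea familiar from monotone coupling \cite{Propp}, and order preservation is known to favor synchronization by noise \cite{FGS}. To our knowledge, neither exponential synchronization for dendritic neurons nor the linear, uniform-in-time error bound was known before.

\subsection*{Limitations}
Our constants come from rare events in the input and are not numerically useful. They cannot be uniform as the noise vanishes. The proof uses the fact that every spike has the same monotonically decaying afterpotential. It does not cover the voltage clamp during the refractory period or the exponential spike current that were also simulated in \cite{Aspart}. Conductance-based synapses, active dendrites and strong recurrent coupling are not covered either.

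\section*{Methods}

\subsection*{The tree neuron model}
\paragraph{Kernels.}
The form $\mathfrak a$ defines a positive self-adjoint operator $\mathcal A$ with compact resolvent for the inner product $\langle\cdot,\cdot\rangle$. Let $\phi_j$ be orthonormal eigenfunctions, with eigenvalues $\lambda=\lambda_0\le\lambda_1\le\dots$. Since $\mathfrak a(|w|,|w|)=\mathfrak a(w,w)$, the semigroup $e^{-t\mathcal A}$ preserves positivity (the Beurling-Deny criterion \cite{Ouhabaz}), and the modulus of a ground state is a ground state. A nonnegative eigenfunction with a zero has no axial current there in any direction, and so vanishes identically by uniqueness for the eigenvalue equation. Thus $\lambda$ is simple and we may take $\phi_0>0$.

Let $\chi$ be the indicator of the soma. Each input channel acts through a functional $b(w)=w(x)$ or $b(w)=\int g_{\rm i}\xi'w'$. Expanding Eq.~\ref{eq:cable} in modes gives
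\begin{equation}\label{eq:modes}
k(t)=\sum_jC_{\rm s}\phi_j(0)^2e^{-\lambda_jt},\qquad G_b(t)=\sum_j\phi_j(0)b(\phi_j)e^{-\lambda_jt}.
\end{equation}
Parseval's identity for $\chi$ gives $k(0)=1$. Since $|b(w)|^2\le C\mathfrak a(w,w)$, we have $\sum_jb(\phi_j)^2/\lambda_j<\infty$. By the Cauchy-Schwarz inequality, $|G_b(t)|\le C(1+t^{-1/2})e^{-\lambda t}$.

For a current input, $G_x(t)=(e^{-t\mathcal A}\chi)(x)/C_{\rm s}$. Since $0\le\chi\le\phi_0/\phi_0(0)$, it follows that $0\le G_x(t)\le Ce^{-\lambda t}$. Also, $G_x$ is analytic for $t>0$, and $e^{\lambda t}G_x(t)$ has a positive limit as $t\to\infty$.

From Eq.~\ref{eq:modes}, there are $0<c_0\le1\le C_0$ such that $\kappa=-k'$ satisfies
\begin{equation}\label{eq:kappa}
\kappa(t)\ge c_0e^{-\lambda t}\quad(t>0),\qquad\kappa(t)\le C_0e^{-\lambda t}\quad(t\ge1).
\end{equation}
In particular $k$ is continuous and decreasing, and $(c_0/\lambda)e^{-\lambda t}\le k(t)\le Ce^{-\lambda t}$.

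\paragraph{Decomposition of the noise.}
Fix a site $x$ with $\sigma_x>0$, and let $W$ be the Brownian motion that drives $I_x$. Let $f(t)=t(1-t)$ on $[0,1]$ and $f=0$ elsewhere. Let $\psi$ be $f'+f/\tau_x$, normalized in $L^2[0,1]$, and put $Z_m=\int_m^{m+1}\psi(s-m)\,dW(s)$. On block $m$ write $dW=Z_m\psi(s-m)\,ds+dW_m^\perp$. The Gaussian path $W_m^\perp$ is independent of $Z_m$.

The first term contributes a positive multiple of $Z_mf(t-m)$ to $I_x$. It therefore contributes $Z_mh(t-m)$ to $U$, where $h$ is a positive multiple of $G_x*f$. By the properties of $G_x$, after adjusting $c_0$ and $C_0$, the function $h$ is continuous, vanishes for $t\le0$, and satisfies
\begin{equation}\label{eq:h}
0\le h(t)\le C_0e^{-\lambda t}\quad(t\ge0),\qquad h(t)\ge c_0e^{-\lambda t}\quad(t\ge1).
\end{equation}
Let $Y_m(t-m)$ be the contribution of $W_m^\perp$ and of the noise at the other sites during block $m$. It is continuous and vanishes for $t\le m$. Integration by parts gives $|Y_m(t)|\le y_me^{-\gamma t}$, where $y_m$ is a constant times the sum of the supremum norms of these noise paths. Thus
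\begin{equation}\label{eq:U}
U(t)=\mu(t)+\sum_{m\in\mathbb Z}\big[Z_mh(t-m)+Y_m(t-m)\big].
\end{equation}
Here $\mu$ is deterministic, bounded and continuous, and we use nothing else about it. The $Z_m$ are independent standard normal variables. The pairs $(Y_m,y_m)$ are i.i.d.\ and independent of $(Z_m)$, and $y_m$ has Gaussian tails. Define
\begin{equation}\label{eq:rho}
X_m=2+|\lfloor Z_m\rfloor|+y_m,\qquad\rho_m=\sum_{j\le m}e^{-\gamma(m-j)}X_j .
\end{equation}
Then $U$ and all currents are bounded by $C\rho_m$ on block $m$, and $\rho_j\le e^{\gamma(m-j)}\rho_m$ for $j\le m$.

The transient omitted in Eq.~\ref{eq:srm} is the response to the initial state minus the part of $U$ due to input before time $0$. On block $m\ge0$ it is at most $Be^{-\lambda m}\rho_0\le Be^{-\gamma m}\rho_m$ in modulus. So the tree neuron is $(Be^{-\gamma m})$-accurate.

\subsection*{Comparison of spike trains}
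For $u$ right-continuous and locally bounded, let $\cN_a[u]$ be the train starting at $a$ that follows $u$ with zero tolerance. It is given by $s_n=\inf\{t\ge s_{n-1}+\Tr:v_n(t)\ge\theta\}$. We use two elementary facts.

\emph{Count bound.} If a train follows $u$ within $\beta$ and has $n\ge1$ spikes in a block, then Eq.~\ref{eq:follow} at the last of them gives $(n-1)k(1)\le\sup(u+\beta)-\theta$, with the supremum taken over that block. Thus $\cN_a[u]$ is locally finite, and a train that follows $U$ within $(B+1)\rho_m$ on block $m$ has at most $C\rho_m$ spikes there.

\emph{Restart.} Suppose that a train follows $u$ within $\beta$ and has no spike in $[m-\Tr,m)$. Then its spikes from time $m$ on form a train starting at $m$ that follows $u-H$ within $\beta$. Here $H(t)=\sum_{s_j<m}k(t-s_j)$ is its \emph{afterpotential} at $m$.

\begin{lemma}\label{lem:comp}
(i) Suppose that $N$ starts at $a$ and follows $u$ within $\beta$. If $u^-\le u-\beta$ and $u^+\ge u+\beta$, then $\cN_a[u^-]\le N\le\cN_a[u^+]$.

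(ii) If $t_*\ge a$ and $u\le u'\le u+k(\cdot-t_*)\mathbf 1_{[t_*,\infty)}$, then $\cN_a[u]\le\cN_a[u']\le\cN_a[u]+1$.
\end{lemma}
\begin{proof}
(i) Let $t_n^\pm$ be the spike times of $\cN_a[u^\pm]$. Assume inductively that $t_j^+\le s_j\le t_j^-$ for $j<n$. Since $k$ decreases, an earlier spike leaves a smaller afterpotential. If $t=s_n<\infty$, then $t\ge t^+_{n-1}+\Tr$ and
\[
u^+(t)-\sum_{j<n}k(t-t_j^+)\ge v_n(t)+\beta(t)\ge\theta .
\]
So $t_n^+\le s_n$. If $t=t_n^-<\infty$, then likewise $t\ge s_{n-1}+\Tr$ and $v_n(t)\ge\theta+\beta(t)$. So $s_n\le t_n^-$.

(ii) The first inequality follows from (i). Let $t_n,t_n'$ be the spike times for $u,u'$. The two trains share their $n_*$ spikes before $t_*$. We prove $t_n\le t'_{n+1}$ by induction; it is clear for $n\le n_*$. Let $n>n_*$ and $t=t'_{n+1}<\infty$. Then $t\ge t_n'+\Tr\ge t_{n-1}+\Tr$. We also have
\[
k(t-t'_{n_*+1})\ge k(t-t_*),\qquad k(t-t_j')\ge k(t-t_{j-1})\quad(n_*+2\le j\le n).
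\]
Hence $\theta\le u'(t)-\sum_{j\le n}k(t-t_j')\le u(t)-\sum_{j<n}k(t-t_j)$, which gives $t_n\le t$.
\end{proof}

\subsection*{The mean number of extra spikes}
We call $(\lfloor Z_j\rfloor,Y_j,y_j)$ the \emph{environment} of block $j$. The environments determine all $X_j$ and $\rho_j$. Let $\cG_m$ be the $\sigma$-field generated by the environments of the blocks $j\le m-1$ and by $Z_j$ for $j\le m-2$. Let $\cH_m$ be generated by $\cG_m$ and all environments.

The blocks $j\ge m$ are independent of $\cG_m$. Given $\cH_m$, the $Z_j$ with $j\ge m-1$ are independent normal variables conditioned on unit intervals. On $[i,i+1)$ the logarithm of the normal density is monotone, with slope at most $|i|+1$ in modulus. So the conditional density of $Z_j$ is at most $2X_j$.

\begin{lemma}\label{lem:mean}
Let $p,p'$ be right-continuous, locally bounded, $\cH_m$-measurable functions, and let $a_j\ge0$ be $\cH_m$-measurable. If $p'-p\le\sum_{m-1\le j\le t}a_jh(\cdot-j)$ on $[m,t]$, then
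\[
\Ex\Big[\big(\cN_m[U+p'](t)-\cN_m[U+p](t)\big)^+\,\Big|\,\cH_m\Big]\le C\sum_jX_ja_j ,
\]
where $C$ depends only on $\lambda$, $c_0$ and $C_0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:comp}(i) we may replace $p'$ by $p+\sum a_jh(\cdot-j)$ and add the terms one at a time. Adding term $j$ amounts to replacing $Z_j$ by $Z_j+a_j$ in Eq.~\ref{eq:U}. Fix everything else, and let $F(z)$ be the count at time $t$ when $Z_j$ is replaced by $z\in\mathbb R$. Then $F$ is nondecreasing.

Put $z_0=c_0/(\lambda C_0)$ and $t_*=\max(j,m)$. Then $z_0h(s-j)\le k(s-t_*)$ for $s\ge t_*$. Lemma~\ref{lem:comp}(ii) gives $F(z+z_0)\le F(z)+1$ for all $z$. For every integer $i$, therefore,
\[
\int_i^{i+1}\big(F(z+a_j)-F(z)\big)dz=\int_0^{a_j}\big(F(i+1+v)-F(i+v)\big)dv\le a_j\lceil1/z_0\rceil .
\]
Multiply by the density bound $2X_j$ and sum over $j$.
\end{proof}

\subsection*{Rest times}
We now single out times that follow a long period of hyperpolarizing input. The constants are chosen in the order given.

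Choose $y_*$ with $\Pb(y_0\le y_*)\ge1/2$, and fix $M_0\ge\sup|\mu|+y_*/(1-e^{-\gamma})$. Choose positive integers $K_1,K_2$ with
\begin{equation}\label{eq:K}
M_0+1-K_1c_0e^{-2\lambda}\le\theta-2,\qquad
K_2c_0e^{-\lambda}-M_0-1-\frac{(K_1+1)C_0}{1-e^{-\lambda}}\ge\theta+1 .
\end{equation}
Block $j$ is \emph{silent} if $\lfloor Z_j\rfloor=-K_1-1$ and $y_j\le y_*$. In that case $X_j\le X_*:=K_1+3+y_*$. Put
\[
R_0=1+X_*/(1-e^{-\gamma}),\qquad R=\max\{4\Ex\rho_0,\ R_0+X_*+K_2\}.
\]
If block $m-1$ is silent and $p'-p\le de^{-\lambda(\cdot-m)}$, then Lemma~\ref{lem:mean} applies with the single term $a_{m-1}=de^\lambda/c_0$. It gives a bound $C_1d$, with $C_1$ now fixed. Put $\eta=\min\{1/4,\,1/(16C_1)\}$.

Finally, let $\ell$ be a large even integer with $\ell/2\ge2+\Tr$ and $C_0Re^{-\gamma\ell/2}\le1$. An integer $m$ is a \emph{rest time} if $\rho_{m-\ell-1}\le R$ and the blocks $m-\ell,\dots,m-1$ are silent. This event belongs to $\cG_m$. Its probability is at least $3\pi_*/4$, where $\pi_*>0$ is the probability that $\ell$ given blocks are silent.

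\begin{lemma}\label{lem:rest}
If $\ell$ is large enough, depending on $B$, the following hold.

(i) At a rest time $m$, we have $U\le\theta-2$ on $[m-\ell/2,m]$, and $\rho_j\le R_0$ for $m-\ell/2\le j<m$.

(ii) Let $m$ be a rest time. Suppose that a train follows $U$ within $(B+1)\rho_j$ on each block $j$, and within $1$ on $[m-\ell/2,m)$. Then it has no spike in $[m-\ell/2,m)$, and its afterpotential at $m$ satisfies $H(t)\le\eta e^{-\lambda(t-m)}$ for $t\ge m$.

(iii) For all integers $s\ge m$, $\ \Pb(\text{no rest time in }(m,s]\mid\cG_m)\le C\rho_{m-1}e^{-c(s-m)}$.
\end{lemma}
\begin{proof}
(i) Let $t\in[m-\ell/2,m]$. In Eq.~\ref{eq:U}, the blocks before $m-\ell$ contribute at most $C_0Re^{-\gamma\ell/2}\le1$ in modulus. The term $\mu$ and the remaining $Y_j$ contribute at most $M_0$. The remaining terms $Z_jh(t-j)$ are nonpositive, and the one with $t-j\in[1,2)$ is at most $-K_1c_0e^{-2\lambda}$. Now use Eq.~\ref{eq:K}. The bound on $\rho_j$ follows directly from Eq.~\ref{eq:rho}.

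(ii) By (i) and Eq.~\ref{eq:follow} there is no spike in the window. The count bound and $\rho_j\le e^{\gamma(m-j)}R$ give
\[
H(t)\le C\sum_{j<m-\ell/2}\rho_je^{-\lambda(t-j)}\le CRe^{-\gamma\ell/2}e^{-\lambda(t-m)},
\]
with $C$ independent of $\ell$. Choose $\ell$ so that $CRe^{-\gamma\ell/2}\le\eta$.

(iii) Put $n_i=m+i\ell$ and $P_i=\rho_{n_i-1}/R$. Then $\Ex[P_{i+1}\mid\cG_{n_i}]\le(P_i+1)/4$. Let $\Phi_i=1+\pi_*P_i$ if none of $n_1,\dots,n_i$ is a rest time, and $\Phi_i=0$ otherwise. Suppose $\Phi_i>0$. If $P_i\le1$, then $n_{i+1}$ is a rest time with conditional probability $\pi_*$, so $\Ex[\Phi_{i+1}\mid\cG_{n_i}]\le1-\pi_*/2$. If $P_i>1$, this expectation is at most $1+\pi_*P_i/2$. In both cases it is at most $(1-\pi_*/4)\Phi_i$. Iterating proves the claim.
\end{proof}

From now on $\ell$ is fixed, and constants may depend on it. The next lemma shows that a voltage difference creates an extra spike with proportional probability, and that a lead in the count persists.

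\begin{lemma}\label{lem:slip}
Let $m$ be a rest time and $m'=m+\ell+1$.

(i) Let $p,p'$ be continuous and $\cG_m$-measurable, with $|p|,|p'|\le1$ and $p'\ge p+ah(\cdot-m)$ for a $\cG_m$-measurable $a\in[0,1]$. Given $\cG_m$, with probability at least $ca$, the time $m'$ is a rest time and $\cN_m[U+p'](m')>\cN_m[U+p](m')$.

(ii) Let $p,p'$ be right-continuous, locally bounded and $\cH_m$-measurable, with $p-p'\le\eta e^{-\lambda(\cdot-m)}$. Then for all $t\ge m$,
\[
\Ex\big[1+\cN_m[U+p'](t)-\cN_m[U+p](t)\mid\cH_m\big]\ge1/2 .
\]
\end{lemma}
\begin{proof}
(i) With conditional probability at least $\pi_*/2$, we have $y_m\le y_*$ and the blocks $m+1,\dots,m+\ell$ are silent. On this event, condition on all the noise except $z=Z_m$, which remains standard normal. For $z\in[-K_1-1,K_2]$ we have $\rho_m\le R_0+X_*+K_2\le R$, so $m'$ is a rest time.

The maximum of $U+p$ over $[m,m']$ is continuous and nondecreasing in $z$. For $z\le-K_1$ it is at most $\theta-1$, by the estimate in Lemma~\ref{lem:rest}(i). For $z=K_2$ it is at least $\theta$, by Eq.~\ref{eq:K} at time $m+1$. Let $z_*\in(-K_1,K_2]$ be the smallest $z$ at which it reaches $\theta$.

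Take $z\in[z_*-a,z_*)$. Then $\cN_m[U+p]$ has no spike in $[m,m']$. On the other hand, $U+p'$ dominates the function $U+p$ with $z$ replaced by $z+a$. So $\cN_m[U+p']$ has a spike in $[m,m']$, and this spike precedes $m'$ because $U(m')+p'(m')<\theta$. This interval of $z$ has probability at least $ca$.

(ii) By Lemma~\ref{lem:mean} with $p$ and $p'$ exchanged, the expectation is at least $1-C_1\eta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}
The count bound gives $\delta_s\le C\rho_{s+1}$ for all accurate pairs. Fix $m_0\ge0$, and put $\eps=\eps_{m_0}$ and $m_1=m_0+\ell$. For each $s\ge m_0$ we construct a bound for $\delta_s$ with mean at most $C(\eps+e^{-c(s-m_0)})$. Then $\delta_s^*$ is the minimum of $C\rho_{s+1}$ and these finitely many bounds. In view of the count bound, we may assume $s\ge m_1$ and $\eps\le\eps_*$, for a constant $\eps_*\le1/(2R)$ chosen in Step 4. Only rest times $m\ge m_1$ are considered below. Put $\beta(t)=\eps\rho_{\lfloor t\rfloor}$.

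\paragraph{Step 1: enclosures.}
The \emph{enclosure} started at a rest time $\sigma$ is the pair
\[
N^+=\cN_\sigma[U+\beta],\qquad N^-=\cN_\sigma\big[U-\beta-\eta e^{-\lambda(\cdot-\sigma)}\big].
\]
Its \emph{lead} is $L=N^+-N^-\ge0$. By Lemma~\ref{lem:rest}(ii), a restart and Lemma~\ref{lem:comp}(i), every accurate train satisfies $N^-\le N-N(\sigma)\le N^+$ on $[\sigma,\infty)$. Hence all accurate pairs satisfy
\begin{equation}\label{eq:encl}
\delta_s\le\int_s^{s+2}L(t)\,dt\qquad(s\ge\sigma).
\end{equation}
The trains $N^\pm$ follow $U$ within $\beta+\eta$, so Lemma~\ref{lem:rest}(ii) applies to them at all later rest times.

Start an enclosure at the first rest time. At each later rest time $m$, keep the current enclosure if $L(m)=0$. Otherwise say that it \emph{breaks} at $m$, and start a new one. Let $L^m$ be the lead of the enclosure that is current after this decision, continued for all time without replacement.

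Let $\sigma\le m$ be the starting time of that enclosure and $H^\pm$ its afterpotentials at $m$. From time $m$ on, its two trains are $\cN_m[U+p^\pm]$, where
\[
p^+=\beta-H^+,\qquad p^-=-\beta-\eta e^{-\lambda(\cdot-\sigma)}-H^- .
\]
They have equally many spikes before $m$, and none in $[m-1,m)$. Therefore $p^+-p^-=2\beta+g$, with
\[
g(t)=\eta e^{-\lambda(t-\sigma)}+\int_\sigma^m\kappa(t-u)L^m(u)\,du ,
\]
and $L^m(u)=0$ for $u\ge m-1$ in this integral. Define the \emph{gap} $d_m=\sup_{t\ge m}e^{\lambda(t-m)}g(t)$. By Eq.~\ref{eq:kappa} and Lemma~\ref{lem:rest}(ii),
\begin{equation}\label{eq:gap}
\frac{c_0}{C_0}\,d_me^{-\lambda(t-m)}\le g(t)\le d_me^{-\lambda(t-m)}\quad(t\ge m),\qquad d_m\le2\eta .
\end{equation}
Put $d_m=0$ if $m$ is not a rest time.

At a rest time $m$, all earlier spikes of the enclosures precede $m-1$, and so are determined by the blocks $j\le m-2$. Thus $H^\pm$, $d_m$ and the breaks up to $m$ are $\cG_m$-measurable, and $p^\pm$ are $\cH_m$-measurable.

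\paragraph{Step 2: the gap bounds the mean lead.}
On block $j$ we have $\beta\le C\eps\rho_jh(\cdot-j+1)$. At a rest time $m$, Lemma~\ref{lem:mean} and Eq.~\ref{eq:gap} therefore give
\begin{equation}\label{eq:lead}
\Ex[L^m(t)\mid\cH_m]\le C_1d_m+C\eps\sum_{m\le j\le t}X_{j-1}\rho_j .
\end{equation}
Since $\rho_{m-1}\le R$, the variables $X_{j-1}\rho_j$ have uniformly bounded second moments given $\cG_m$.

Let $\Omega_{m,s}$ be the event that $m$ is the last rest time in $[m_1,s]$. It depends only on the environments, so it belongs to $\cH_m$. Multiply Eq.~\ref{eq:lead} by its indicator and condition on $\cG_m$. Lemma~\ref{lem:rest}(iii) and the Cauchy-Schwarz inequality give a constant $c_1>0$ with
\[
\Ex[L^m(t);\Omega_{m,s}]\le Ce^{-c_1(s-m)}\big(\Ex d_m+\eps(1+t-m)\big).
\]
In the same way, $\Ex[\rho_{s+1};\text{ no rest time in }[m_1,s]]\le Ce^{-c_1(s-m_1)}$. Define
\[
A_s=e^{-c_1(s-m_1)}+\sum_{m=m_1}^se^{-c_1(s-m)}\,\Ex d_m .
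\]
This sequence is bounded. Summing over $m$, we obtain for $t\ge s$
\begin{equation}\label{eq:sumlead}
\sum_m\Ex[L^m(t);\Omega_{m,s}]\le C\big(A_s+\eps(1+t-s)\big).
\end{equation}
Bound $\delta_s$ by Eq.~\ref{eq:encl} with $L=L^m$ on $\Omega_{m,s}$, and by $C\rho_{s+1}$ if there is no rest time in $[m_1,s]$. This bound has mean at most $C(A_s+\eps)$. It remains to estimate $A_s$.

\paragraph{Step 3: breaks are rare.}
Suppose that an enclosure breaks at $i$, so that $L(i)\ge1$. After a restart at $i$, its inputs satisfy $p^--p^+\le H^+\le\eta e^{-\lambda(\cdot-i)}$. Lemma~\ref{lem:slip}(ii) then gives
\begin{equation}\label{eq:persist}
\Ex[L(t)\mid\cH_i]\ge1/2\qquad(t\ge i).
\end{equation}
Let $n\ge1$ be an integer. At a rest time $m$, decompose according to the time of the next break and use $L^m\ge0$. By Eqs.~\ref{eq:lead} and~\ref{eq:persist},
\[
\Pb(\text{break in }(m,m+n]\mid\cG_m)\le2\,\Ex[L^m(m+n)\mid\cG_m]\le4C_1\eta+C\eps n\le1/2,
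\]
provided that $\eps n\le c_2$ for a small constant $c_2$.

Every break is a rest time. So after each break in $(s,s+n]$, another one occurs in that interval with conditional probability at most $1/2$. The mean number of breaks in $(s,s+n]$ is thus at most twice the probability that there is one. On $\Omega_{m,s}$, the first of them is a break of the enclosure with lead $L^m$. Applying Eq.~\ref{eq:persist} at that break, and then Eq.~\ref{eq:sumlead}, gives
\begin{equation}\label{eq:breaks}
\Ex\,\#\{\text{breaks in }(s,s+n]\}\le C(A_s+\eps n)\qquad(\eps n\le c_2).
\end{equation}
The event that $[m_1,s]$ contains no rest time is covered by the first term of $A_s$.

\paragraph{Step 4: a gap causes breaks.}
At a rest time $m$, apply Lemma~\ref{lem:slip}(i) to $p=p^-+\beta$ and $p'=p^+-\beta$. These functions are continuous, $\cG_m$-measurable and bounded by $2\eta$. By Eqs.~\ref{eq:h} and~\ref{eq:gap}, $p'-p=g\ge cd_mh(\cdot-m)$. Since $p^-\le p$ and $p'\le p^+$, the event in that lemma forces $L^m\ge1$ at the rest time $m+\ell+1$. Hence
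\[
\Ex d_m\le C\,\Pb(\text{break in }(m,m+\ell+1]).
\]
Sum over $s<m\le s+n$. Each break is counted at most $\ell+1$ times, so Eq.~\ref{eq:breaks} gives $\sum_{s<m\le s+n}\Ex d_m\le C(A_s+\eps n)$ when $\eps(n+\ell+1)\le c_2$. By the definition of $A$, under the same condition,
\begin{equation}\label{eq:rec}
\sum_{i=s+1}^{s+n}A_i\le C_2(A_s+\eps n),
\end{equation}
where $C_2$ does not depend on $n$.

Take $n_0=\lceil2C_2\rceil$, and choose $\eps_*$ so that $\eps_*(2n_0+\ell+1)\le c_2$. Divide the integers $s\ge m_1$ into consecutive groups of length $n_0$, and let $\Sigma_r$ be the sum of $A_s$ over group $r$. Some $s$ in group $r$ has $A_s\le\Sigma_r/n_0$, and group $r+1$ lies in $(s,s+2n_0]$. Eq.~\ref{eq:rec} yields $\Sigma_{r+1}\le\Sigma_r/2+C\eps$. Therefore $A_s\le C(\eps+e^{-c(s-m_1)})$, which proves the first bound in Eq.~\ref{eq:main}.

\paragraph{Step 5: matching the spikes.}
Let $N,N'$ be accurate, and let $q_m$ attain the minimum in $\delta_m(N,N')$. Then $q_m$ lies between the extreme values of $N-N'$ on $[m,m+2]$. The count bound and the overlap of consecutive windows give
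\begin{equation}\label{eq:q}
|q_0|\le C\rho_1,\qquad|q_m-q_{m-1}|\le\delta_m+\delta_{m-1},\qquad|N(T)-N'(T)-q_{T-1}|\le C\rho_T .
\end{equation}
Put $q_{-1}=0$. At each integer time $0\le m<T$, insert $|q_m-q_{m-1}|$ dummy spikes into one of the trains, so that the difference of the counts becomes $N-N'-q_m$ on $(m,m+1)$. Insert further dummies at $T$ to make the totals equal.

Pair the spikes in order. The sum of the time differences equals the integral of the absolute count difference, which is at most $\sum_{m<T}\delta_m$. Deleting a dummy leaves at most one real spike unmatched. Thus
\[
\cD_T(N,N')\le\cD_T^*:=3\sum_{m<T}\delta_m^*+C(\rho_1+\rho_T).
\]
The first bound in Eq.~\ref{eq:main}, with $j=\lfloor m/2\rfloor$, now gives the second. \qed

\subsection*{Reliability, static fields and the coincidence factor}
\paragraph{Proof of Theorem~\ref{th:rel}.}
The sequence $U(m)-\mu(m)$ is stationary, ergodic and nondegenerate Gaussian. So it is almost surely unbounded above, and both trains are infinite. Apply Theorem~\ref{th:main} with $\eps_m=Be^{-\gamma m}$. Then $\Ex\delta^*_m$ decays exponentially, and the Borel-Cantelli lemma gives $\delta_m\le e^{-cm}$ for large $m$. By Eq.~\ref{eq:q}, the integers $q_m$ are eventually equal to some $q$. Hence $\int_t^\infty|N-N'-q|\le Ce^{-ct}$ for large $t$. The integrand is at least $1$ between $t_{n+q}$ and $t_n'$. Decreasing $c$ proves the claim. \qed

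\paragraph{Proof of Theorem~\ref{th:sharp}.}
The field replaces $U$ by $U\pm\eps$. The upper bound follows from Theorem~\ref{th:main}, and the middle inequality from $|N(T)-N'(T)|\le\cD_T$. Also by Theorem~\ref{th:main}, removing the initial transients changes the mean counts by at most $C$. After exchanging the two neurons if necessary, it suffices to show that for bounded $\eps\ge0$
\begin{equation}\label{eq:lower}
\Ex\big[\cN_0[U+\eps](T)-\cN_0[U](T)\big]\ge c\,\eps(T-C).
\end{equation}
Let $a=c\eps\le1$, with $c$ so small that $a\sum_ih(\cdot-i)\le\min(\eps,1/2)$. Put $N^{(j)}=\cN_0[U+a\sum_{0\le i<j}h(\cdot-i)]$. These trains increase with $j$ and lie between $\cN_0[U]$ and $\cN_0[U+\eps]$.

Let $\ell\le j\le T-\ell-1$. The trains $N^{(j)}$ and $N^{(j+1)}$ agree before $j$, which is a rest time with probability at least $3\pi_*/4$. After a restart at $j$, their inputs differ by $ah(\cdot-j)$. By Lemma~\ref{lem:slip}(i), with probability at least $ca$ the time $j+\ell+1$ is a rest time at which $N^{(j+1)}$ is ahead. By Lemmas~\ref{lem:rest}(ii) and~\ref{lem:slip}(ii), the conditional mean of this lead at time $T$ is at least $1/2$. So $\Ex[N^{(j+1)}(T)-N^{(j)}(T)]\ge ca$. Summing over $j$ gives Eq.~\ref{eq:lower}. \qed

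\paragraph{Proof of Eq.~\ref{eq:gamma}.}
Let $N_{\rm ref}$ and $N_{\rm comp}=rT$ be the mean counts of the tree neuron and the model. Let $N_{\rm coinc}$ be the mean of the largest number of disjoint pairs of spikes within distance $\Delta$. The coincidence factor is \cite{Gerstner,Aspart}
\[
\Gamma=\frac{N_{\rm coinc}-2r\Delta N_{\rm ref}}{(1-2r\Delta)(N_{\rm ref}+N_{\rm comp})/2}.
\]
Put $N_{\rm miss}=N_{\rm ref}+N_{\rm comp}-2N_{\rm coinc}$. Then $|N_{\rm ref}-N_{\rm comp}|\le N_{\rm miss}\le(1+2/\Delta)\Ex\cD_T$, and
\[
1-\Gamma=\frac{N_{\rm miss}+2r\Delta(N_{\rm ref}-N_{\rm comp})}{(1-2r\Delta)(N_{\rm ref}+N_{\rm comp})}\le\frac{3N_{\rm miss}}{N_{\rm ref}} .
\]
Finally, Eq.~\ref{eq:lower} with $U-1$ in place of $U$ and $\eps=1$ shows that $N_{\rm ref}\ge cT-C$. \qed

\subsection*{The extended point neuron model}
We prove Theorem~\ref{th:eP}. Put $\nu=\lambda/4$, $\gamma'=3\lambda/4$ and $\eps=2^{-n/4}$.

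\paragraph{Fast modes carry little weight.}
For $\Lambda\ge\nu$ let $w(x)=(1-\sqrt\Lambda\,\mathrm{dist}(x,0))^+$. Then $\|\chi-w\|^2\le C\Lambda^{-1/2}$ and $\mathfrak a(w,w)\le C\Lambda^{1/2}$. Projecting onto the modes above $\Lambda$ gives
\begin{equation}\label{eq:tail}
C_{\rm s}^2\sum_{\lambda_j>\Lambda}\phi_j(0)^2\le2\|\chi-w\|^2+2\mathfrak a(w,w)/\Lambda\le C\Lambda^{-1/2}.
\end{equation}

\paragraph{Approximation of one mode.}
Choose $n$ distinct points in each interval $(2^l\nu,2^{l+1}\nu)$, $0\le l<n$. Call them $\nu_1,\dots,\nu_{n^2}$, and put $Q(s)=\prod_i(s-\nu_i)/(s+\nu_i)$. Then $|Q|=1$ on the imaginary axis, and $|Q(a)|\le1$ for $a>0$. For $\nu\le a\le2^n\nu$ we have $|Q(a)|\le3^{-n}$, because $n$ of the factors are at most $1/3$ in modulus.

Since $Q(s)Q(-s)=1$, the function $(1-Q(a)Q(s))/(s+a)$ has only simple poles, all among the points $-\nu_i$. It is therefore the Laplace transform of a linear combination $r_a(t)$ of the $e^{-\nu_it}$. The error $f_a(t)=e^{-at}-r_a(t)$ and its derivative have the transforms
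\[
\frac{Q(a)Q(s)}{s+a}\qquad\text{and}\qquad Q(a)\Big[Q(s)-1-\frac{aQ(s)}{s+a}\Big].
\]
Telescoping the product shows that the inverse transform of $Q-1$ has $L^2$ norm at most $\sum_i\sqrt{2\nu_i}\le Cn2^{n/2}$. By Plancherel's theorem,
\begin{equation}\label{eq:fa}
\|f_a\|_2=\frac{|Q(a)|}{\sqrt{2a}},\qquad
\|f_a\|_\infty^2\le2\|f_a\|_2\|f_a'\|_2\le|Q(a)|^2\big(1+Cn2^{n/2}a^{-1/2}\big).
\end{equation}

\paragraph{The kernels.}
Put $a_j=\lambda_j-\gamma'\ge\lambda_j/4$. In Eq.~\ref{eq:modes}, replace each $e^{-\lambda_jt}$ by $e^{-\gamma't}r_{a_j}(t)$, and call the results $\tilde G_b$ and $\hat k$. Split the sums at $a_j=2^n\nu$. Eqs.~\ref{eq:tail} and~\ref{eq:fa}, with the Cauchy-Schwarz inequality for $G_b$, give
\begin{align*}
\|e^{\gamma't}(G_b-\tilde G_b)\|_2&\le C(3^{-n}+2^{-n/4})\le C\eps,\\
\|e^{\gamma't}(k-\hat k)\|_\infty&\le C\sqrt n\,(3^{-n}2^{n/4}+2^{-n/2})\le C'\eps .
\end{align*}
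The same estimates show that the series converge. Put $\tilde k=\hat k+C'\eps e^{-\gamma't}$, so that $0\le\tilde k-k\le2C'\eps e^{-\gamma't}$. All these kernels are combinations of the $n^2+1$ exponentials with rates $\gamma'$ and $\gamma'+\nu_i$. These rates are the $\tilde\lambda_i$ of Eq.~\ref{eq:eP}, and the coefficients of $\tilde G_x$, $\tilde G_E$ and $\tilde k$ are $w_{ix}$, $w_{iE}$ and $w_i$.

\paragraph{Accuracy.}
Since $\gamma'>\gamma$, we have $\sum_{l\le m}e^{-\gamma'(m-l)}\rho_l\le C\rho_m$. Hence on block $m$ the voltage of Eq.~\ref{eq:eP} without spikes differs from $U$ by at most $C(\eps+e^{-\gamma m})\rho_m$. Because $\tilde k\ge k$, the argument for the count bound shows that the point neuron fires at most $C\rho_l$ spikes in block $l$. So $\sum_{s_j\le t}(\tilde k-k)(t-s_j)\le C\eps\rho_m$ on block $m$. Together these bounds give the stated accuracy, and Theorem~\ref{th:main} gives the bound on $\cD_T$. \qed

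\medskip
In a network, a delayed exponential synaptic current $\iota$ at site $x$, with decay rate at least $2\gamma$, gives $\alpha=G_x*\iota$ and $\tilde\alpha=\tilde G_x*\iota$. These satisfy the required bounds up to constant factors, which can be absorbed into $J_{ij}$ and $\eps$. The count bound up to time $t$ acquires the additional term $C\sup_{s\le t}|\tilde S_i(s)|$. So the network of point neurons is a $C2^{-n/4}$-simulation.

\subsection*{Recurrent networks}
We prove Theorem~\ref{th:net}, taking $B\ge1$. We use the following form of Hoeffding's inequality \cite[Section~2.6]{Vershynin}. If $\Xi_j$ are independent with sub-Gaussian norms at most $C$, then $\sum_ja_j(\Xi_j-\Ex\Xi_j)$ has sub-Gaussian norm at most $C'(\sum_ja_j^2)^{1/2}$.

\paragraph{A decoupled network.}
On successive intervals of length $t_{\rm d}$, define
\[
\bar S_i=\sum_jJ_{ij}\,\Ex(\alpha_{ij}*\bar N_j),\qquad\bar N_i=\cN_0[U_i+\bar S_i].
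\]
For small $J$, induction and the count bound give $|\bar S_i|\le CJ\le1$ for all time. The $\bar S_i$ are deterministic and continuous, and the $\bar N_i$ are independent. Theorem~\ref{th:main} applies to each $U_i+\bar S_i$ with common constants. In the rest of the proof, accuracy refers to these inputs.

Let $\eps_m=\eps'+B'(1+m)^{-2}$, where $\eps\le\eps'\le1$ and $B'$ is fixed so that $B'(1+m)^{-2}\ge6Be^{-\gamma m}$. Theorem~\ref{th:main} provides variables $\delta^*_{j,m}$, independent for different neurons $j$, with $\Ex\delta^*_{j,m}\le C\eps_m$.

\paragraph{Accurate trains produce accurate input.}
Let $N_j$ be any $(\eps_m)$-accurate train for neuron $j$, and let $t\in[m,m+1)$. We have
\[
(\alpha_{ij}*N_j-\alpha_{ij}*\bar N_j)(t)=\int_0^t\alpha_{ij}'(t-s)(N_j-\bar N_j)(s)\,ds .
\]
On each block $l$, split $N_j-\bar N_j$ into $q_l$ and a remainder of $L^1$ norm at most $\delta^*_{j,l}$. The first part contributes $\sum_l(q_l-q_{l-1})\alpha_{ij}(t-l)$. By Eq.~\ref{eq:q} and the count bound,
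\[
|\tilde\alpha_{ij}*N_j-\alpha_{ij}*\bar N_j|(t)\le\Xi_{j,m}:=Ce^{-\gamma m}\rho_1^j+C\sum_{l=0}^me^{-\gamma(m-l)}\big(\delta^*_{j,l}+\eps\rho_l^j\big).
\]
The $\Xi_{j,m}$ are independent in $j$ and have bounded sub-Gaussian norms. Their means are at most $C\eps_m$.

Next put $F_i=\sum_jJ_{ij}\,\alpha_{ij}*\bar N_j-\bar S_i$. By Hoeffding's inequality, $F_i(t)$ and, for almost every $t$, $F_i'(t)$ have sub-Gaussian norm at most $C/\sqrt K$. The same then holds for
\[
\sup_{[m,m+1]}|F_i|\le|F_i(m)|+\int_m^{m+1}|F_i'(t)|\,dt .
\]
It also holds for $\sum_j|J_{ij}|(\Xi_{j,m}-\Ex\Xi_{j,m})$. By a union bound, on an event of probability at least $1-1/(MT)$ both quantities are at most $C\zeta$ for all $i$ and all $m<T$. On this event, \emph{every} family of accurate trains satisfies
\[
|\tilde S_i-\bar S_i|\le C_3(J\eps_m+\zeta)\quad\text{on each block }m<T,
\]
where $C_3$ does not depend on $\eps'$.

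Choose $\eps'=6\eps+4C_3\zeta$, which is at most $1$ if $\eps+\zeta\le c$. Choose $J_*\le1/(4C_3(B'+1))$. Then
\begin{equation}\label{eq:S}
|\tilde S_i-\bar S_i|\le\min(\eps_m/2,\,1)\quad\text{on each block }m<T .
\end{equation}

\paragraph{Induction over the delay.}
Work on the same event. Suppose that the trains of an $\eps$-simulation satisfy the accuracy conditions at all times before $t_*<T$. This is vacuous for $t_*=0$. Continue them from $t_*$ on by the exact firing rule for $U_i+\bar S_i$. The continued trains are accurate, so they satisfy Eq.~\ref{eq:S}.

Because of the delay, the continuation does not change $\tilde S_i$ before $t_*+t_{\rm d}$. So Eq.~\ref{eq:S} holds for the original simulation before $\min(t_*+t_{\rm d},T)$, and there $|\tilde S_i|\le2$. Up to that time its trains follow $U_i+\bar S_i$ within
\[
3(\eps+Be^{-\gamma m})\rho_m^i+\eps_m/2\le\eps_m\rho_m^i .
\]
By induction, every $\eps$-simulation agrees on $[0,T)$ with a family of accurate trains. Theorem~\ref{th:main} and $\sum_{m<T}\eps_m\le C(1+(\eps+\zeta)T)$ complete the proof. \qed

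\end{document}
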